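# The Critical Communication Rate of Anytime Distributed Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ agents who play a common $d$-dimensional linear bandit on the unit ball, communicate through a server, and must keep their regret of order $\sqrt T$ at all times $T$. Salgia and Zhao showed that $O(d\log MT)$ bits per link suffice for nearly centralized regret. We determine how far this can be lowered: there is a sharp threshold at $\frac{d-1}{4}\log_2T$ bits. For fixed $d$, the best asymptotic regret is of order $M\sqrt T$ with any smaller coefficient, $\sqrt{MT}$ with any larger one, and $M^{2/3}\sqrt T$ at the threshold itself. We find the whole trade-off curve, including a critical window of width $M^{-1/3}$, up to factors independent of $M$ and of the rate. The lower bound covers interactive protocols in which agents also learn from their own rewards. For $s$-sparse parameters the same results hold with $s$ in place of $d$.

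## 1 Introduction

Agents who face the same bandit problem can share the cost of exploration, but they must communicate to do so. For linear bandits on the unit ball, Salgia and Zhao [1] showed that little communication is needed. Their algorithm, PLS, learns the unknown vector one binary digit per coordinate at a time, in epochs that grow by a factor of 16. It has regret $\tilde O(d\sqrt{MT})$ and, after initialization, sends $O(d)$ bits per link in each epoch.

PLS spends several channel bits on each digit that it learns. Can a digit be shared for the price of a single bit? Could even less be enough, given that every agent observes rewards of its own? What happens to the benefit of collaboration as the budget approaches its limit?

### 1.1 Main Results

Suppose that the budget up to time $T$ is
$$(1+\delta+o(1))\,\frac{d-1}{4}\,\log_2T\quad\text{bits}.$$
It may apply to the downlink of the average agent, to all uplinks together, or to both. For fixed $d\ge2$, we show that the optimal regret as $T\to\infty$ has the following order (Theorem 5.2).

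| Budget | Optimal regret |
|---|---|
| $\delta\le -M^{-1/3}$ | $\lvert\delta\rvert\,M\sqrt T$ |
| $\lvert\delta\rvert< M^{-1/3}$ | $M^{2/3}\sqrt T$ |
| $\delta\ge M^{-1/3}$ | $\sqrt{(1+1/\delta)MT}$ |

The threshold is one bit per degree of freedom of the optimal action for each 16-fold increase in time. A budget one percent higher gives the centralized order of regret. A budget one percent lower leaves the agents within a universal constant factor of not collaborating at all.

The exponent $2/3$ comes from two competing effects. The agents can save a fraction $\varepsilon$ of the bits by learning for themselves, at a cost of order $\varepsilon M\sqrt T$ in regret. On the other hand, some bits are wasted on describing the sender's noise. Cutting the waste to a fraction $\varepsilon$ takes extra exploration, at a cost of order $\sqrt{MT/\varepsilon}$. At the threshold the saving must cover the waste, and the best choice is $\varepsilon=M^{-1/3}$. Our lower bound shows that no policy avoids either cost.

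The trade-off is asymptotic in $T$ for each fixed parameter. The lower bound uses the regret at intermediate times, and we claim nothing for policies judged only at one known horizon. The dependence on $d$ is tight for $\delta\le-M^{-1/3}$ and for each fixed $\delta>0$. Elsewhere our bounds differ by a factor $O(\sqrt d)$.

### 1.2 Related Work

The closest work is [1], whose Theorem 5.1 states a lower bound of $\Omega(d\log T)$ bits with an unspecified constant. Its downlink proof assumes that the actions depend on the parameter only through the server's messages. This fails when an agent acts on its own rewards, and we do not use that theorem. Bounding what an agent can learn for itself is one of our two main steps.

Other work on bandits also concerns the order of the communication cost. Wang et al. [2] obtain near-optimal regret while exchanging $\tilde O(Md)$ numbers. Amani et al. [3] prove a lower bound of $\Omega(Md)$ bits for stochastic contexts, which does not grow with $T$. Quantized feedback from a single agent is studied in [4, 5]. The centralized order $d\sqrt{MT}$ follows from [6] and, in locally minimax form, from [7]. To our knowledge, neither the threshold nor the behavior around it was known.

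Our result is analogous to the data-rate theorems of control, where the cost diverges as the rate falls to a critical value [8, 9]. Here the sender chooses how accurately to measure, and the receivers can buy measurements with regret. The divergence is therefore cut off at a level that depends on $M$.

We borrow several tools. Splitting a rate into information about the source and information about the noise is standard for the CEO problem [10]. We use the Gaussian mixture argument of Kakade and Ng [11], and the integration by parts behind the van Trees inequality [12]. Rounding at a random threshold with a data-dependent number of samples appears in work on replicability [13]. Our repair step resembles bit stuffing in arithmetic coding [14] and the magnitude tests of [9]. The epoch structure comes from [1].

## 2 Problem Formulation

Let $d\ge2$, $p=d-1$, and $\Theta=\{\theta\in\mathbb R^d:0<\|\theta\|\le1\}$, where $\|\cdot\|$ is the Euclidean norm. In round $t$, agent $j\in\{1,\dots,M\}$ plays an action $a_t^j$ in the unit ball and observes
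$$y_t^j=\langle\theta,a_t^j\rangle+\eta_t^j.$$
The noise is i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ known. Our upper bounds need only i.i.d. $\sigma^2$-sub-Gaussian noise. The regret is
$$R_\theta(T)=\mathbb E_\theta\sum_{j=1}^M\sum_{t=1}^T\big(\|\theta\|-\langle\theta,a_t^j\rangle\big).$$

After each round, every agent sends a message to the server, which then sends a message to every agent. Public and private randomness are allowed. Each message belongs to a prefix-free binary code determined by the round, the public randomness, and the earlier messages on that agent's link. An idle link uses the code consisting of the empty word. This convention prevents information from being sent for free through timing.

Let $C^{\rm u}_\theta(T)$ be the expected number of bits sent by **all agents together** up to time $T$. Let $C^{\rm d}_\theta(T)$ be the expected number of bits received **per agent**, averaged over the agents.

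A triple $(c,\rho_{\rm u},\rho_{\rm d})$ is *achievable* if a single policy, run forever, satisfies for every $\theta\in\Theta$
$$\limsup_{T\to\infty}\frac{R_\theta(T)}{\sigma\sqrt T}\le c,\qquad
\limsup_{T\to\infty}\frac{C^{\rm u}_\theta(T)}{\log_2T}\le\rho_{\rm u},\qquad
\limsup_{T\to\infty}\frac{C^{\rm d}_\theta(T)}{\log_2T}\le\rho_{\rm d}.$$
One of the two rates may be infinite. We write $c^*(\rho_{\rm u},\rho_{\rm d})$ for the infimum of the achievable $c$. The letter $K$ denotes a positive universal constant that may change from line to line.

## 3 Sequential Rounding and Repair

This section describes our algorithm, Sequential Rounding and Repair (SRR). It has one integer parameter $L\ge1$, and we put $\varepsilon=2^{-L}$.

### 3.1 The Basic Structure of SRR

One agent, the *leader*, does all the exploring. The server forwards its messages to everyone. Occasional checks maintain a rough common estimate of $\theta$, called the *anchor*. Relative to the anchor, the optimal action is described by $p$ numbers, and the leader sends one new binary digit of each per epoch.

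A digit is hard to determine only when the number lies near a dyadic boundary. The leader therefore samples until its estimate is clearly on one side. This gives error probability $O(\varepsilon)$ while multiplying the expected number of samples by only $O(1/\varepsilon)$.

Wrong digits must be corrected without spending a bit per epoch on error reports. When two successive estimates disagree, the leader repeats one digit, which moves the shared estimate toward the disputed boundary. Every run of $L$ equal digits is followed by an explicit correction. Such runs are rare when no error has occurred.

### 3.2 Detailed Description of SRR

**Anchor stage.** The anchor $v$ is initially $0$. Time is divided into eras $n=1,2,\dots$, each beginning with a *check*. In check $n$, the leader plays each standard basis vector $16^n$ times while the others play $0$. It clips the vector of sample means to $[-1,1]^d$, rounds it to a nearest point $v_n\in2^{-n}\mathbb Z^d$, and sends $v_n$ using $d(n+2)$ bits.

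If $\|v_n-v\|>\|v\|/4$, everyone sets $v=v_n$ and starts a new run of the refinement stage. Otherwise the current run resumes. The era ends after $2^{2^n}$ rounds of refinement. While $v=0$, these rounds are spent playing $0$.

**Refinement stage.** Let $r=\|v\|$. Complete $e_d=v/r$ to an orthonormal basis by a fixed rule, and take coordinates in this basis. Call the anchor *valid* if $\|\theta-v\|\le r/2$. In that case $\theta_d\ge r/2$, the ratios $x_i=\theta_i/\theta_d$ for $i\le p$ lie in $[-1,1]$, and the optimal action is
$$a(x)=(x,1)/\|(x,1)\|.$$

To *measure $x_i$ with accuracy $\alpha$*, the leader plays each of $e_i$ and $e_d$ for $\lceil\sigma^2/(r\alpha)^2\rceil$ rounds. From the two sample means it computes $\bar y_i/\max\{\bar y_d,r/2\}$ and clips the result to $[-1,1]$.

The coordinates are treated separately, so fix $i$. Each run draws a fresh public variable $U$, uniform on $[0,1)$. Put $z=x_i+U$ and $N_k=\lfloor2^kz\rfloor$. In epoch $k\ge0$ the leader estimates $N_k$ as follows.

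> **Algorithm 1: Sequential rounding.** For $l=0,1,\dots,L$:
> 1. Measure $x_i$ with accuracy $2^{-k}\alpha_l$, where $\alpha_l=2^{-l-(L-l)/4}$. Let $W_l=2^k(\text{result}+U)$.
> 2. If $\operatorname{dist}(W_l,\mathbb Z)>2^{-l}$ or $l=L$, stop and return $\hat N_k=\lfloor W_l\rfloor$.

All agents maintain a shared integer $Q_k$. In epoch $0$ the leader sends $Q_0=\hat N_0\in\{-1,0,1\}$ using two bits. Later epochs use the following rule.

> **Algorithm 2: Encoding with repair.**
> 1. Choose a bit $b$.
>    - If a repair is in progress, keep the previous value of $b$.
>    - Otherwise, if $\hat N_k-2Q_{k-1}\in\{0,1\}$, let $b$ be this difference.
>    - Otherwise begin a repair, with $b=1$ if the difference is positive and $b=0$ if it is negative.
> 2. Send $b$ and let $Q_k'=2Q_{k-1}+b$.
> 3. If $Q'_k\equiv0$ or $-1\pmod{2^L}$, call the epoch *flagged*. Send $\hat N_k-Q'_k$ in signed unary, using $|\hat N_k-Q_k'|+2$ bits. Set $Q_k=\hat N_k$ and end any repair.
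> 4. If the epoch is not flagged, set $Q_k=Q'_k$.

The receivers can compute $Q_k$ without knowing whether a repair is in progress. The shared estimate of $x_i$ is $\hat x_{k,i}=2^{-k}Q_k-U$.

**Epoch lengths.** Let $\tau=\sigma^2/(r^2\varepsilon M)$. Let $m_k$ be the number of rounds needed to run all $L+1$ stages of Algorithm 1 for all coordinates. Epoch $k$ lasts $m_k+\lceil\tau16^k\rceil$ rounds, and its message is sent at the end. Except for the leader's measurements, every agent plays $a(\hat x_{k-1})$ throughout, with $\hat x_{-1}=0$.

## 4 Performance Analysis

We bound the regret of SRR first and then its communication cost. The proofs are in Appendix A.

### 4.1 Regret Analysis

**Theorem 4.1.** *For every $\theta\in\Theta$, SRR satisfies*
$$\limsup_{T\to\infty}\frac{R_\theta(T)}{\sigma\sqrt T}\le Kp\sqrt{M/\varepsilon}.$$

The cost of exploration is controlled by the following lemma. Let $D_k$ be the distance from $2^kz$ to the interval $[\hat N_k,\hat N_k+1]$.

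**Lemma 4.2.** *With a valid anchor, Algorithm 1 uses at most $K(1+\sigma^24^k/(r^2\varepsilon))$ rounds in expectation. Moreover,*
$$\Pr(\hat N_k\ne N_k)\le K\varepsilon,\qquad\mathbb ED_k\le K\varepsilon^2,\qquad\mathbb ED_k^2\le K\varepsilon^3.$$

Errors are thus both rare and small. This is why their correction can wait for $L$ epochs.

### 4.2 Communication Cost

**Theorem 4.3.** *There is a universal constant $K_0\ge2$ such that, for every $\theta\in\Theta$ and $C\in\{C^{\rm u},C^{\rm d}\}$, SRR satisfies*
$$\limsup_{T\to\infty}\frac{C_\theta(T)}{\log_2T}\le(1+K_0\varepsilon)\frac p4.$$

The main step is to show that repairs cost little in either bits or accuracy.

**Lemma 4.4.** *With a valid anchor, $\mathbb E(\hat x_{k,i}-x_i)^2\le K4^{-k}$. The expected number of bits sent for one coordinate in epochs $0,\dots,k$ is at most $(1+K_0\varepsilon)k+K_0L$.*

## 5 Lower Bound on Communication Cost

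The following converse is our main result.

**Theorem 5.1.** *Define*
$$\Psi(c)=\frac p4-\frac{30\,c}{M}+\frac{p^2M}{2^{14}c^2}.$$

*(a) Fix $c>0$, $t_0\ge1$, and an open ball $B\subset\Theta$ on which $\|\theta\|$ varies by a factor of at most 2. Suppose that a policy, which may depend on $T$, has $R_\theta(t)\le c\sigma\sqrt t$ for all $\theta\in B$ and $t_0\le t\le T$. Then, for $C\in\{C^{\rm u},C^{\rm d}\}$,*
$$\sup_{\theta\in B}C_\theta(T)\ge\Psi(c)\log_2T-A_0,$$
*where $A_0$ depends on neither $T$ nor the policy.*

*(b) Every achievable triple satisfies $c\ge p\sqrt M/12$ and $\min\{\rho_{\rm u},\rho_{\rm d}\}\ge\Psi(c)$.*

The first term of $\Psi$ is the information that an agent needs about the optimal action. The second bounds how much of it the agent can get from its own rewards. The third counts bits that must be wasted on noise.

To obtain the third term, we follow the score function of an agent's history. Low regret forces the score to have a large first moment. If the messages are nearly determined by $\theta$, their contribution to the score comes from rare jumps, so its second moment must be much larger. That second moment is in turn bounded by the total regret of the group. Appendix B gives the proof.

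Combining the converse with Section 4 gives the trade-off.

**Theorem 5.2.** *Write $\min\{\rho_{\rm u},\rho_{\rm d}\}=(1+\delta)p/4$ with $\delta\ge-1$, and let*
$$\Phi=\begin{cases}M|\delta|,&\delta\le-M^{-1/3},\\ M^{2/3},&|\delta|<M^{-1/3},\\ \sqrt{M(1+1/\delta)},&\delta\ge M^{-1/3}.\end{cases}$$
*Then*
$$K^{-1}\sqrt p\,\Phi\le c^*(\rho_{\rm u},\rho_{\rm d})\le Kp\,\Phi.$$
*If $\delta\le-M^{-1/3}$ or $\delta\ge1$, the factor $\sqrt p$ can be replaced by $p$.*

## 6 Sparse Parameters

Suppose now that $\theta$ has at most $s$ nonzero coordinates, in unknown positions, where $2\le s\le d$. Sparse-PLS [1] reduces the uplink cost in this case, but its downlink cost remains of order $d\log T$. In fact, the threshold on both links is $\frac{s-1}4\log_2T$.

**Theorem 6.1.** *If $\Theta$ is replaced by its $s$-sparse elements, Theorem 5.2 holds with $p=s-1$.*

The ambient dimension disappears because the limit is taken at a fixed $\theta$, whose support is eventually found. The theorem does not improve the finite-horizon minimax bound of [1]. It is proved in Appendix C.

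## 7 Conclusion

Learning and sharing one digit at a time can be pushed to one channel bit per digit of the optimal action. Any fixed surplus over this rate gives the centralized order of regret, and any fixed deficit makes the regret linear in $M$. At the critical rate, the coefficient of $\sigma\sqrt T$ lies between constant multiples of $(dM)^{2/3}$ and $dM^{2/3}$. Its exact dependence on $d$ remains open.

## Appendix A: Analysis for SRR

In this appendix, constants in $O(\cdot)$ may depend on $\theta,d,M,\sigma$ and $L$.

### A.1 Proof of Lemma 4.2

Since $\theta_d\ge r/2$, $\theta_i=x_i\theta_d$ and $|x_i|\le1$, the error of a measurement is at most
$$\frac2r\big(|\bar y_i-\theta_i|+|\bar y_d-\theta_d|\big).$$
At accuracy $\alpha$, its $L^{16}$ norm is therefore at most $K\alpha$. Generate the noise for all stages in advance, including stages that are not reached. Then $W_l=2^kz+\xi_l$, where $\xi_l$ is independent of $U$ and $\mathbb E|\xi_l|^{16}\le K\alpha_l^{16}$.

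Each $W_l$ is uniform modulo 1, so stage $l$ is reached with probability at most $4\cdot2^{-l}$. It uses at most $2+2\sigma^24^k/(r\alpha_l)^2$ rounds. The first claim follows from
$$\sum_{l=0}^L2^{-l}\alpha_l^{-2}=2^L\sum_{l=0}^L2^{-(L-l)/2}\le K/\varepsilon.$$

Suppose that the algorithm stops at stage $l$ with a wrong answer. Then $\lfloor2^kz+\xi_l\rfloor\ne\lfloor2^kz\rfloor$, an event of probability at most $|\xi_l|$ given $\xi_l$. Also $D_k\le|\xi_l|$, and $|\xi_l|>2^{-l}$ if $l<L$. Hence, for $m\in\{0,1,2\}$ and with $D_k^0=1$,
$$\begin{aligned}
\mathbb E\big[D_k^m\mathbf 1\{\hat N_k\ne N_k\}\big]
&\le\mathbb E|\xi_L|^{m+1}+\sum_{l<L}2^{l(15-m)}\,\mathbb E|\xi_l|^{16}\\
&\le K\varepsilon^{m+1}\sum_{l\le L}2^{-(3-m)(L-l)}\le K\varepsilon^{m+1}.
\end{aligned}$$
Since $D_k=0$ when the answer is right, this proves the remaining claims. ∎

### A.2 Proof of Lemma 4.4

Let $A_k=\sum_{m=0}^{\min(L,k)}2^mD_{k-m}$. Lemma 4.2 and Minkowski's inequality give $\mathbb EA_k\le K\varepsilon$ and $\mathbb EA_k^2\le K\varepsilon$. We claim that
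$$|\hat N_k-2^kz|\le1+A_k\quad(k\ge0),\qquad|Q_k'-2^kz|\le1+A_k\quad(k\ge1).\tag{1}$$
The first inequality is immediate. The second follows from it outside a repair, where $Q_k'=\hat N_k$.

Suppose that epoch $k$ belongs to a repair begun in epoch $h$ with bit $b$. Then $Q_{h-1}=\hat N_{h-1}$. Since $L$ equal bits force a flag, $k-h+1\le L$. Put $w=2^{1-h}(\hat N_{h-1}+b)$, so that $Q'_k=2^kw-b$. By the choice of $b$, the intervals
$$2^{1-h}[\hat N_{h-1},\hat N_{h-1}+1]\quad\text{and}\quad2^{-h}[\hat N_h,\hat N_h+1]$$
lie on opposite sides of $w$. One of them is therefore at distance at least $|z-w|$ from $z$. This gives
$$2^k|z-w|\le\max\{2^{k-h+1}D_{h-1},\,2^{k-h}D_h\}\le A_k,$$
which proves (1). As $Q_k$ equals $\hat N_k$ or $Q_k'$, the bound on the squared error follows.

By (1), epoch $k\ge1$ uses at most $1+4\cdot\mathbf 1\{k\text{ is flagged}\}+2A_k$ bits. A flagged epoch $h$ either ends a repair or has $\hat N_h\equiv0$ or $-1\pmod{2^L}$. We count the two kinds separately.

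- A repair can begin in epoch $h$ only if $\hat N_h\ne N_h$ or $\hat N_{h-1}\ne N_{h-1}$. This has probability at most $K\varepsilon$.
- For $h\ge L$, the integer $N_h$ is uniform modulo $2^L$. Thus $\hat N_h\equiv0$ or $-1$ with probability at most $2\varepsilon+K\varepsilon$.

The expected number of flags through epoch $k$ is therefore at most $K\varepsilon k+L$. Summing the message lengths completes the proof. ∎

### A.3 Proofs of Theorems 4.1 and 4.3

**One run with a valid anchor.** Every action has regret at most $2\|\theta\|\le3r$. Projection onto the unit ball is 1-Lipschitz, so the regret of $a(\hat x)$ is
$$\tfrac12\|\theta\|\,\|a(\hat x)-a(x)\|^2\le r\|\hat x-x\|^2.$$
By Lemmas 4.2 and 4.4, and since $m_k=O(4^k)$, the expected regret in epoch $k$ is at most
$$Kp\,4^k\Big(Mr\tau+\frac{\sigma^2}{r\varepsilon}\Big)+O(1).$$
If round $t$ of the run lies in epoch $k\ge1$, then $16^{k-1}\le t/\tau$. Substituting the value of $\tau$, the first $t$ rounds have
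$$\begin{aligned}
\text{expected regret}&\le Kp\sigma\sqrt{Mt/\varepsilon}+O(\log 2t),\\
\text{expected bits}&\le(1+K_0\varepsilon)\tfrac p4\log_2t+O(1).
\end{aligned}\tag{2}$$
The error terms are uniform over valid anchors, because $\frac23\|\theta\|\le r\le2\|\theta\|$.

**One run with any anchor.** Clipping ensures that $2^{-k}[\hat N_k,\hat N_k+1]\subset[-1,2]$. By induction the same holds for $Q_k'$ and $Q_k$. Hence epoch $k$ uses $O(2^k)$ bits. It lasts at least $\tau16^k$ rounds, and $\tau\ge\sigma^2/(dM)$. So every run sends $O(t)$ bits in its first $t$ rounds, uniformly over anchors.

**The checks.** Up to time $T$, the checks take $O(\log^4T)$ rounds and $O((\log\log T)^2)$ bits. Call check $n$ *good* if every sample mean has error less than $2^{-n-1}$. This fails with probability at most $2d\exp(-4^n/(8\sigma^2))$. A good check has $\|v_n-\theta\|\le\sqrt d\,2^{-n}$.

Let $\nu$ be the least $n$ such that $\sqrt d\,2^{-n}\le\|\theta\|/20$ and all checks from $n$ on are good. Let $T_\nu$ be the time at which check $\nu$ ends. Check $n+1$ ends at time $O(2^{2^n})$, so the bound on the failure probability gives $\mathbb ET_\nu<\infty$.

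After any check $n\ge\nu$, the anchor satisfies $\|v_n-v\|\le\|v\|/4$. Then $\|\theta\|\le2\|v\|$ and
$$\|\theta-v\|\le\|\theta\|/20+\|v\|/4\le\|v\|/2,$$
so the anchor is valid. If it is replaced at such a check, it is never replaced again, since $\|v_{n'}-v_n\|\le\|\theta\|/10\le\|v_n\|/4$ for $n'>n$. Thus at most two runs are active after $T_\nu$. Both have valid anchors, and the last continues forever.

**Combining the bounds.** Condition on the rewards of all checks. This fixes the anchors and the restart times. It does not affect the law of the other noise or of the variables $U$, so (2) applies to every run with a valid anchor. The conditional regret up to time $T$ is at most
$$2MT_\nu+Kp\sigma\sqrt{MT/\varepsilon}+O(\log^4T).$$
Taking expectations proves Theorem 4.1.

All runs but the last are finite. Hence the conditional expected number of bits, divided by $\log_2T$, has limit superior at most $(1+K_0\varepsilon)p/4$. For all $T\ge2$ this ratio is $O(1+T_\nu)$, which is integrable. The reverse Fatou lemma now proves Theorem 4.3, since the total uplink and each downlink carry the same bits. ∎

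## Appendix B: Lower Bounds

### B.1 Proof of Theorem 5.1(a)

Divide $\theta$ and the rewards by $\sigma$, so that $\sigma=1$. The bound $\|\theta\|\le1$ plays no role below. Choose $r>0$ with $r\le\|\theta\|\le2r$ on $B$, and put $\gamma=c/M$.

Information is measured in nats, and $O(1)$ terms depend on neither the time nor the policy. By adjusting $A_0$, we may enlarge $t_0$ and assume that $t_0\le T$ are both powers of two. We may also assume that the communication cost in question is finite.

Draw $\theta$ from a smooth density $\pi$ with compact support in $B$. Independently, draw an agent $J$ uniformly. Write $a_t,y_t,\eta_t$ for its actions, rewards and noise. Let $\omega$ consist of $J$ and all public and private random seeds.

For the downlink bound, let $Z_t$ be the message received by $J$ in round $t$. For the uplink bound, let $Z_t$ be the concatenation of all uplink messages in that round. Let $\mathcal F_t$ be generated by $(\omega,y_{1:t},Z_{1:t})$, and let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $y_t$.

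In both cases $a_t$ is $\mathcal F_{t-1}$-measurable, and $Z_t$ belongs to a prefix-free code determined by $\mathcal G_t$. In the uplink case this holds because $\omega$ and the uplink messages determine everything the server sends. Kraft's inequality and the chain rule give
$$\begin{aligned}
(\ln2)\sup_{\theta\in B}C_\theta(T)&\ge\sum_{t\le T}H(Z_t\mid\mathcal G_t)\\
&=I(\theta;\mathcal F_T)-\sum_{t\le T}I(\theta;y_t\mid\mathcal F_{t-1})+\sum_{t\le T}H(Z_t\mid\mathcal G_t,\theta).
\end{aligned}\tag{3}$$
We bound the three terms in turn, after recording some consequences of the regret bound.

Let $\phi=\theta/\|\theta\|$, $P=I_d-\phi\phi^\top$ and $\lambda(a)=1-\langle\phi,a\rangle$. For $\|a\|\le1$,
$$\|Pa\|^2\le\|a-\phi\|^2\le2\lambda(a).$$
Let a bar denote an average over rounds $1,\dots,t$. For $t_0\le t\le T$, the regret bound gives
$$\sum_{u\le t}\mathbb E[2\lambda(a_u)]\le\frac{2\gamma\sqrt t}r,\qquad\mathbb E[2\lambda(\bar a_t)]\le\frac{2\gamma}{r\sqrt t}.\tag{4}$$
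Note that $\bar y_t=\langle\theta,\bar a_t\rangle+\bar\eta_t$, where $\bar\eta_t\sim N(0,1/t)$. The estimator $\hat\theta_t=\bar y_t\bar a_t$ therefore satisfies $\|\hat\theta_t-\theta\|\le|\bar\eta_t|+4r\|\bar a_t-\phi\|$. After enlarging $t_0$, this yields
$$\mathbb E\|\hat\theta_t-\theta\|^2\le36r\gamma/\sqrt t\qquad(t_0\le t\le T).\tag{5}$$

**Lemma B.1 (Information needed).** $I(\theta;\mathcal F_T)\ge\big(\frac p4+\frac12\big)\ln T-O(1)$.

*Proof.* Let $\mu=\mathbb E[\theta\mid\mathcal F_T]$ and $\Lambda=\sqrt T\,I_d+T\bar a_T\bar a_T^\top$. Conditional means minimize squared error, so
$$\mathbb E\big[(\theta-\mu)^\top\Lambda(\theta-\mu)\big]\le\sqrt T\,\mathbb E\|\theta-\hat\theta_T\|^2+T\,\mathbb E\big(\langle\theta,\bar a_T\rangle-\bar y_T\big)^2=O(1).$$
Comparing the posterior with $N(\mu,\Lambda^{-1})$ bounds the differential entropy:
$$h(\theta\mid\mathcal F_T)\le-\tfrac12\mathbb E\ln\det\Lambda+O(1).$$
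By concavity of the logarithm,
$$\ln\det\Lambda=\frac d2\ln T+\ln\big(1+\sqrt T\|\bar a_T\|^2\big)\ge\frac{d+\|\bar a_T\|^2}2\ln T.$$
Finally, $\mathbb E\|\bar a_T\|^2\ge1-\mathbb E[2\lambda(\bar a_T)]\ge1-O(T^{-1/2})$ by (4). The claim follows because $h(\theta)$ is finite and $(d+1)/4=p/4+1/2$. ∎

**Lemma B.2 (Information from the agent's own rewards).**
$$\sum_{t\le T}I(\theta;y_t\mid\mathcal F_{t-1})\le\big(\tfrac12+28\gamma\big)\ln T+O(1).$$

*Proof.* For every $\mathcal F_{t-1}$-measurable density $\psi_t$,
$$I(\theta;y_t\mid\mathcal F_{t-1})\le\mathbb E[-\ln\psi_t(y_t)]-\tfrac12\ln(2\pi e).\tag{6}$$
Consider a block $n<t\le2n$ with $t_0\le n\le T/2$, and put $\tilde a_t=a_t-\bar a_{t-1}$. For $w\in\mathbb R^d$, let $\psi_t^w$ be the Gaussian density with mean $\bar y_{t-1}+\langle w,\tilde a_t\rangle$ and variance $t/(t-1)$.

Let $V=2r/\sqrt n$. Take $\psi_t$ to be the predictive densities of the mixture over $w\sim N(\hat\theta_n,VI_d)$, so that
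$$\prod_{t=n+1}^{2n}\psi_t(y_t)=\int\prod_{t=n+1}^{2n}\psi_t^w(y_t)\;N(\hat\theta_n,VI_d)(dw).$$
Change the measure to $N(\theta,VI_d)$ and apply Jensen's inequality. On every sample path,
$$-\sum_t\ln\psi_t(y_t)\le\frac{\|\theta-\hat\theta_n\|^2}{2V}-\sum_t\int\ln\psi_t^w(y_t)\;N(\theta,VI_d)(dw).$$
The difference between $y_t$ and the mean of $\psi_t^w$ is $\eta_t-\bar\eta_{t-1}+\langle\theta-w,\tilde a_t\rangle$. Its square, averaged over $w$, is $(\eta_t-\bar\eta_{t-1})^2+V\|\tilde a_t\|^2$. The first of these terms has expectation $t/(t-1)$. Thus (6) gives
$$\sum_{t=n+1}^{2n}I(\theta;y_t\mid\mathcal F_{t-1})\le\frac12\sum_t\ln\frac t{t-1}+\frac{\mathbb E\|\theta-\hat\theta_n\|^2}{2V}+\frac V2\sum_t\mathbb E\|\tilde a_t\|^2.$$
Since $\|\tilde a_t\|^2\le2\|a_t-\phi\|^2+2\|\bar a_{t-1}-\phi\|^2$, the last sum is at most $(4\sqrt2+4)\gamma\sqrt n/r$ by (4). Together with (5), this bounds the block by $\frac12\ln2+9\gamma+10\gamma$.

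There are at most $\log_2T$ dyadic blocks, and $19/\ln2<28$. Each of the first $t_0$ rounds contributes at most $\frac12\ln(1+4r^2)$. ∎

For the third term of (3), define the tangential score of all the data and its conditional expectation:
$$S_t=\sum_{j=1}^M\sum_{u\le t}\eta_u^jPa_u^j,\qquad\hat S_t=\mathbb E[S_t\mid\mathcal F_t,\theta].$$
The summands of $S_t$ are orthogonal. Hence, for $t_0\le t\le T$,
$$\mathbb E\|\hat S_t\|^2\le\mathbb E\|S_t\|^2=\sum_{j}\sum_{u\le t}\mathbb E\|Pa_u^j\|^2\le\frac{2c\sqrt t}r.\tag{7}$$

**Lemma B.3 (The score has a large first moment).** *For $t_0\le t\le T$,*
$$\mathbb E\|\hat S_t\|\ge\frac{p\,t^{1/4}}{8\sqrt{r\gamma}}-O(1).$$

*Proof.* Fix $\omega$ and all rewards up to time $t$, which fixes all actions up to time $t$. Put $\zeta=2\gamma/(r\sqrt t)$ and $\lambda=\lambda(\bar a_t)$. Consider the vector field
$$f(\theta)=-\frac{P\bar a_t}{\sqrt{\zeta+2\lambda}}.$$
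It satisfies $\|f\|\le1$ and $Pf=f$. Direct differentiation gives $\nabla_\theta\lambda=-P\bar a_t/\|\theta\|$ and $\operatorname{div}_\theta(-P\bar a_t)=p(1-\lambda)/\|\theta\|$. Therefore
$$\|\theta\|\operatorname{div}f=\frac{p(1-\lambda)}{(\zeta+2\lambda)^{1/2}}-\frac{\|P\bar a_t\|^2}{(\zeta+2\lambda)^{3/2}}\ge\frac{p\,\zeta}{(\zeta+2\lambda)^{3/2}}-p,$$
where we used $\|P\bar a_t\|^2\le2p\lambda$ and $0\le\lambda\le2$. By (4), $\mathbb E[2\lambda]\le\zeta$. Jensen's inequality then gives
$$\mathbb E\operatorname{div}f\ge\frac p{2r}\cdot\frac{\zeta}{(2\zeta)^{3/2}}-\frac pr=\frac{p\,t^{1/4}}{8\sqrt{r\gamma}}-\frac pr.$$

The gradient of the log-likelihood of all rewards is $\sum_{j,u}\eta_u^ja_u^j$. Integrate by parts in $\theta$, and then integrate over the rewards and $\omega$. Since $Pf=f$ and $f$ is determined by $(\mathcal F_t,\theta)$,
$$\mathbb E\operatorname{div}f\le-\mathbb E\langle f,S_t\rangle+\int\|\nabla\pi\|=-\mathbb E\langle f,\hat S_t\rangle+O(1)\le\mathbb E\|\hat S_t\|+O(1).\qquad∎$$

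**Lemma B.4 (Bits spent on noise).** *If $\gamma\le p/32$, then*
$$\sum_{t\le T}H(Z_t\mid\mathcal G_t,\theta)\ge\frac{p^2}{2^{14}c\gamma}\ln T-O(1).$$

*Proof.* The noise variables of round $t$ are independent of one another, and of $\theta$, $\omega$ and all earlier rounds. Given $(\mathcal F_{t-1},\theta)$, observing $y_t$ is the same as observing $\eta_t$. Hence $\mathbb E[S_t\mid\mathcal G_t,\theta]=\hat S_{t-1}+\eta_tPa_t$. We can thus write
$$\hat S_t-\hat S_{t-1}=\eta_tPa_t+\Delta_t,\qquad\mathbb E[\Delta_t\mid\mathcal G_t,\theta]=0.$$

The terms $\eta_tPa_t$ and $\Delta_t$, taken alternately, are martingale differences. By orthogonality and (7), for all $t\le T$,
$$\sum_{u\le t}\mathbb E\|\Delta_u\|^2\le\frac{2c\sqrt t}r+O(1).\tag{8}$$
For $t\ge t_0$, (4) gives $\mathbb E\|\sum_{u\le t}\eta_uPa_u\|\le\sqrt{2\gamma/r}\;t^{1/4}$. Since $\sqrt2\,\gamma\le p/16$, Lemma B.3 and the triangle inequality give, for all $t\le T$,
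$$\sum_{u\le t}\mathbb E\|\Delta_u\|\ge\beta t^{1/4}-O(1),\qquad\beta=\frac p{16\sqrt{r\gamma}}.\tag{9}$$

Let $H_t=H(Z_t\mid\mathcal G_t,\theta)$. Let $E_t$ be the event that $Z_t$ differs from its most likely value given $(\mathcal G_t,\theta)$, with ties broken by a fixed rule. A distribution whose largest atom is $1-q$ has entropy at least $-\ln(1-q)\ge q$. Hence $\Pr(E_t)\le H_t$.

Given $(\mathcal G_t,\theta)$, the vector $\Delta_t$ is a function of $Z_t$ with mean zero. In particular, it is constant off $E_t$. It follows that $\mathbb E[\|\Delta_t\|\mathbf 1_{E_t^c}]\le\mathbb E[\|\Delta_t\|\mathbf 1_{E_t}]$, and so
$$\mathbb E\|\Delta_t\|\le2\,\mathbb E\big[\|\Delta_t\|\mathbf 1_{E_t}\big]\le2\sqrt{H_t\,\mathbb E\|\Delta_t\|^2}.\tag{10}$$

Summation by parts turns (9) and (8) into
$$\sum_{t\le T}\frac{\mathbb E\|\Delta_t\|}{t^{1/4}}\ge\frac\beta4\ln T-O(1),\qquad\sum_{t\le T}\frac{\mathbb E\|\Delta_t\|^2}{t^{1/2}}\le\frac cr\ln T+O(1).$$
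By (10) and the Cauchy–Schwarz inequality,
$$\frac\beta4\ln T-O(1)\le2\Big(\frac cr\ln T+O(1)\Big)^{1/2}\Big(\sum_{t\le T}H_t\Big)^{1/2}.$$
Thus $\sum_tH_t\ge\frac{\beta^2r}{64c}\ln T-O(1)$, which is the claim. ∎

We can now finish the proof of part (a). If $\gamma\le p/32$, substitute Lemmas B.1, B.2 and B.4 into (3). The coefficient of $\ln T$ is
$$\frac p4-28\gamma+\frac{p^2}{2^{14}c\gamma}\ge\Psi(c).$$
If $\gamma>p/32$, drop the last sum in (3). Since $c\ge\gamma$, we have $p^2/(2^{14}c\gamma)<1/16<2\gamma$. So the coefficient $p/4-28\gamma$ is again at least $\Psi(c)$. ∎

### B.2 Proof of Theorem 5.1(b)

Take a policy that achieves the triple. Let $\rho$ be the smaller rate and $C$ the corresponding cost. Fix $c'>c$ and $\rho'>\rho$.

For each $t$, both $R_\theta(t)$ and $C_\theta(t)$ are integrals, over the seeds and rewards, of nonnegative functions that are continuous in $\theta$. By Fatou's lemma they are lower semicontinuous. The sets
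$$\big\{\theta\in\Theta:\ R_\theta(t)\le c'\sigma\sqrt t\ \text{ and }\ C_\theta(t)\le\rho'\log_2t\ \text{ for all }t\ge n\big\},\qquad n=1,2,\dots,$$
are therefore closed in $\Theta$, and they cover it. By the Baire category theorem, one of them contains an open ball. Shrink this ball so that part (a) applies.

Letting $T\to\infty$ gives $\rho'\ge\Psi(c')$. On the same ball, Lemma B.3 and (7), with $t\to\infty$, give $p/(8\sqrt{c'/M})\le\sqrt{2c'}$. Hence $c'\ge p\sqrt M/12$. Now let $c'\downarrow c$ and $\rho'\downarrow\rho$. ∎

### B.3 Proof of Theorem 5.2

**Lower bound.** By Theorem 5.1(b), every achievable $c$ satisfies
$$\frac{p\delta}4+\frac{30c}M\ge\frac{p^2M}{2^{14}c^2}.$$
For $\delta<0$ this gives $c\ge pM|\delta|/120$, which settles the first case.

For any $\delta$, one of the two terms on the left is at least half of the right side. Thus either
$$c\ge\frac{(pM)^{2/3}}{100},\qquad\text{or}\qquad\delta>0\ \text{ and }\ c\ge\frac{\sqrt{pM/\delta}}{100}.$$
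If $|\delta|<M^{-1/3}$, both alternatives give $c\ge\sqrt p\,M^{2/3}/100$. If $\delta\ge M^{-1/3}$, both give $c\ge\sqrt{pM/\delta}/100$. Together with $c\ge p\sqrt M/12$, this proves the remaining lower bounds.

**Upper bound.** Let
$$w=\min\{1,\max\{\delta,M^{-1/3}\}\},\qquad q=\min\{1,\max\{0,w-\delta\}\}.$$
Choose $L\ge1$ with $w/2<K_02^{-L}\le w$, and toss one public coin. With probability $1-q$, the agents run SRR with parameter $L$. With probability $q$, nothing is transmitted and each agent runs its own copy of SRR with $M=L=1$.

By Theorem 4.3, both rates are at most $(1-q)(1+w)p/4\le(1+\delta)p/4$. By Theorem 4.1, the regret coefficient is at most
$$Kp\big(qM+\sqrt{M/w}\big).$$
If $\delta\ge M^{-1/3}$, then $q=0$ and $1/w\le1+1/\delta$. Otherwise $w=M^{-1/3}$ and $qM\le M^{2/3}+M|\delta|$. In each case the coefficient is at most $Kp\,\Phi$. ∎

## Appendix C: Proof of Theorem 6.1

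For the lower bound, restrict $\theta$ to the first $s$ coordinates. Projecting the actions onto these coordinates keeps them in the unit ball and changes no reward. Any policy therefore yields a policy in dimension $s$ with the same regret and communication, to which Theorem 5.2 applies.

For the upper bound, change SRR in two ways. First, replace the anchor also when $v_n$ and $v$ have different supports. Second, run the refinement stage in the coordinate subspace given by the support of $v$. If that subspace is a line, the agents simply play $v/\|v\|$.

A good check rounds every zero coordinate of $\theta$ to zero. Once $2^{-n}$ is smaller than every nonzero $|\theta_i|$, it rounds no other coordinate to zero. Add this condition on $n$ to the definition of $\nu$ in Appendix A.3. Every anchor in use after $T_\nu$ then has the same support as $\theta$.

The proofs of Theorems 4.1 and 4.3 now apply with $p$ replaced by $\|\theta\|_0-1\le s-1$. The mixture in Appendix B.3, with the modified algorithm in both branches, completes the proof. ∎
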